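# Third Degree Price Discrimination Under Costly Information Acquisition: An Anything-Goes Theorem for Markets with Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist pays for the information she uses to segment a market with valuations in $[0,1]$. I ask what can happen to welfare over a compact range of positive cost levels, when the cost is known only to be posterior separable with a continuous, strictly convex cost function. With infinitely many valuations, a path in the interior of the surplus triangle is the unique outcome path under some cost function if and only if it is continuous, gross profit never rises with the cost level, and consumer surplus stays constant whenever profit does. With $K$ valuations, the same holds for paths that stay more than $30/K$ inside the triangle. With two valuations it fails, and I characterize the interior paths exactly. Up to an arbitrarily small error, one cost function can also generate any continuous assignment of feasible outcomes with nonincreasing profit on any $L^1$-compact family of densities. If it must serve every market, the only fixed divisions of surplus it can approximate are the three vertices of the triangle, including the consumer optimum.

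## 1 Introduction

Much of privacy policy works by changing the price of information. Consent requirements and limits on tracking make it more expensive for a firm to learn about its customers, and the firm then decides afresh what to learn and what to charge. A regulator would like to know what this does to consumers, usually without knowing the firm's data technology.

Bergemann, Brooks and Morris (2015), henceforth BBM, showed that market segmentations generate a whole triangle of consumer and producer surplus. Their segmentations are arbitrary, so one might hope for sharper predictions when the monopolist chooses her segmentation and pays for it. Tekdir (2024) proposed this model. As the cost level rises, the outcome traces a curve in the triangle. For two types of consumers he studied this curve under entropy costs, and found that consumer surplus need not be monotone. He also showed, again for two types, that each interior point is optimal under some strictly convex, posterior-separable cost. He left the general case open.

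That result allows a different cost function for each point and each market. It therefore leaves room for the predictions that matter for policy, which compare outcomes under the *same* technology. Must consumer surplus be single-peaked in the cost of information? Does a small effect on profit imply a small effect on consumers? Does the effect in one market restrict the effect in another?

This paper shows that with many types the answer to all three questions is no. Optimality implies that gross profit weakly falls as information becomes more expensive (Proposition 1). My main result is that essentially nothing else follows. With infinitely many valuations, every continuous interior path with strictly falling profit, over any compact range of positive cost levels, is generated exactly by one cost function (Proposition 3). With $K$ valuations this holds outside a boundary strip of width $30/K$. The binary case is misleading here, because it imposes two further restrictions (Proposition 2).

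The idea is as follows. A posterior-separable cost is charged segment by segment, whereas welfare is an average over segments. With many types, however, the composition of a segment can be changed slightly without changing its price, profit or consumer surplus. Such changes can act as transfers between segments. I use them to build a convex index that equals *aggregate* profit in every chosen segment. A cost that depends on this index controls aggregate profit and leaves the monopolist indifferent about consumer surplus. A further perturbation resolves her indifference in any desired way.

The second contribution concerns rationalization across markets. After extending Tekdir's pointwise result to any number of types (Proposition 4), I show that one cost function can approximate any continuous specification of feasible outcomes with nonincreasing profit on a whole $L^1$-compact family of densities (Proposition 5). Restrictions return if the cost function must serve all markets. Among fixed divisions of surplus, exactly the three vertices of the triangle can then be approximated (Proposition 6). One of them is the consumer optimum, for which I give an explicit cost function.

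The cost functions are built for the purpose. The results describe what optimization and posterior separability imply, and do not say that entropy or any other particular cost behaves erratically.

### 1.1 Related Literature

The closest paper is Tekdir (2024), whose model I use. The extremal markets and the greedy procedure in Lemma 1 are adapted from BBM. Farboodi, Haghpanah and Shourideh (2025) characterize when every refinement of a segmentation raises or lowers welfare. Thereze and Vaidya (2026) bound the changes in consumer surplus that are consistent with observed prices and quantities. Tekdir (2026) describes the union of BBM's triangles over all markets. These three papers do not ask which outcomes are optimal under a common information cost.

The question is in the spirit of the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974), by which individual optimization places almost no restriction on aggregate excess demand. The proofs are unrelated.

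Caplin and Dean (2015), Caplin, Dean and Leahy (2022), Denti (2022), and Mensch and Malik (2023) derive testable restrictions of costly information acquisition on state-dependent choice data. Those restrictions can be strong. I show that in rich markets almost none of them survive aggregation to consumer and producer surplus. Lipnowski and Ravid (2022) study the reverse situation, in which the cost is known and payoffs are not.

In the binary case I use concavification (Kamenica and Gentzkow, 2011), an upper-envelope construction in the manner of Afriat (1967), and the familiar fact that cheaper information spreads binary posteriors apart (see Yoder, 2022). The consumer-optimal cost in Proposition 6 resembles the scheme of Loeb and Magat (1979), which aligns a monopolist's payoff with welfare.

Section 2 presents the model. Section 3 gives the necessary conditions, three lemmas and the binary case. Section 4 contains the main result, and Section 5 treats rationalization across markets. Section 6 concludes. All proofs are in Section 7.

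## 2 Model

A monopolist with zero marginal cost faces a unit mass of consumers with unit demand. Valuations lie in a compact set $\Omega\subseteq[0,1]$, which may be finite. A *market* is a probability distribution on $\Omega$. The set $\mathcal M$ of markets carries the weak topology. The *aggregate market* $\mu^*$ has no atom at zero, and $K\le\infty$ is the number of points in its support.

For a measure $y$ and a price $p\in[0,1]$, the seller's and buyers' surpluses are
$$S(p,y)=p\,y([p,1]),\qquad B(p,y)=\int(\omega-p)^+\,dy.$$
Both are linear in $y$, and I also use them for signed measures. For $y\ge0$, let $\Pi(y)=\max_pS(p,y)$. The function $\Pi$ is convex and continuous on $\mathcal M$.

A *segmentation* is a distribution $\tau$ over markets with mean $\mu^*$, together with a profit-maximizing price, possibly random, in each segment. Its *outcome* is $(u,\pi)$, where $u$ is the expectation of $B$ and $\pi$ is the expectation of $S$. As in the rationalization result of Tekdir (2024), profit $\pi$ is gross of information costs. A finite segmentation can be written as a sum $\mu^*=\sum_jy_j$ of *pieces*. A piece $y$ with mass $|y|$ represents the segment $y/|y|$.

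A *cost function* is a continuous, strictly convex function $c:\mathcal M\to\mathbb R$. In Tekdir's notation, $c=-H$. At *cost level* $k>0$ the monopolist solves
$$\max_\tau\ \mathbb E_\tau[\Pi(x)]-k\big(\mathbb E_\tau[c(x)]-c(\mu^*)\big).$$
With $t=1/k$, this amounts to maximizing $\mathbb E_\tau[t\Pi-c]$. One cost function, with values in $[0,1]$, is
$$Q(x)=\sum_{i\ge1}2^{-i}\Big(\int\omega^i\,dx\Big)^2.$$

Let $\pi^*=\Pi(\mu^*)$, $w=\int\omega\,d\mu^*$ and $G=w-\pi^*$. An outcome has three *coordinates*: consumer surplus $u$, extra profit $\pi-\pi^*$, and deadweight loss $d=w-u-\pi$. They sum to $G$. The *surplus triangle* is the set on which all three are nonnegative, and it contains the outcome of every segmentation. The *depth* of a point is its smallest coordinate.

Fix any compact interval $I\subset(0,\infty)$ of cost levels, and let $J=\{1/k:k\in I\}$. A *path* is a map $z(k)=(u(k),\pi(k))$ on $I$.

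**Definition 1.** A path $z$ is *rationalizable* if there is one cost function such that, at every $k\in I$, every optimal segmentation has outcome $z(k)$.

No tie-breaking rule is involved, either among segmentations or among prices.

**Definition 2.** A path is *profit-monotone* if it is continuous, $\pi$ is nonincreasing, and $\pi(k)=\pi(k')$ implies $u(k)=u(k')$.

## 3 Solving the Monopolist's Problem

The necessary conditions follow from a standard revealed preference argument.

**Proposition 1.** *Optimal segmentations exist. If $k<k'$, every optimal segmentation at $k$ earns at least the gross profit of every optimal segmentation at $k'$. Every rationalizable path is profit-monotone.*

For the converse I need three tools. The first approaches two vertices of the triangle with a number of segments that does not depend on the number of types. For $\gamma\in(-1,1)$, call a price *$\gamma$-optimal* for $y$ if it maximizes $S(\cdot,y)-\gamma B(\cdot,y)$. Only Proposition 6 uses $\gamma\neq0$.

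**Lemma 1.** *For every $N\ge1$ and $\gamma\in(-1,1)$, the market $\mu^*$ can be divided into at most $N$ pieces so that one choice of $\gamma$-optimal prices gives $u\ge G-2/N-|\gamma|$, and another gives $d\ge G-2/N-|\gamma|$.*

The second tool makes prices robust. A piece $y$ is *sharp* at $p$ if, for some $\kappa>0$,
$$S(q,y)\le S(p,y)-\kappa|q-p|\quad\text{for all }q\in[0,1].$$
Call three outcomes in the triangle *$e$-extreme* if the $i$th coordinate of the $i$th outcome exceeds $G-e$ for $i=1,2,3$.

**Lemma 2.** *(a) If $e>2/N$, there are three segmentations with $e$-extreme outcomes, each with at most $N+1$ pieces, in which every piece is sharp at its price.*

*(b) For $e>0$, every point of depth at least $e$ lies in the interior of the convex hull of any three $e$-extreme outcomes.*

The third tool turns a convex function into a cost function that selects a given set of segments.

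**Lemma 3.** *Let $c_0$ be convex and continuous on $\mathcal M$, and let $X\subseteq\mathcal M$ be nonempty and compact. Suppose that $c_0(\bar\rho)<\int c_0\,d\rho$ for every distribution $\rho$ on $X$ that is not a point mass, where $\bar\rho$ is the mean of $\rho$. Then there is a cost function $c$ with $c=c_0$ on $X$ and $c>c_0$ outside $X$.*

### 3.1 Binary Case, $|\Omega|=2$

With two types, an interior outcome determines the segments, and the segments must move toward each other as the cost level rises. This gives a complete characterization.

**Proposition 2.** *Let $\Omega=\{\omega_1,\omega_2\}$ with $0<\omega_1<\omega_2$, and let $\mu_2^*$ be the share of the high type. A path in the interior of the triangle is rationalizable if and only if it is continuous and both*
$$\frac{u(k)}{\pi(k)-\omega_2\mu_2^*}\qquad\text{and}\qquad\frac{d(k)}{\pi(k)-\omega_1}$$
*are nondecreasing in $k$.*

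Suppose that profit falls very slowly while consumer surplus changes quickly. Then $u$ or $d$ falls quickly, and one of the ratios falls. Binary markets therefore have interior, profit-monotone paths that no cost function generates.

## 4 Welfare Analysis

These additional restrictions disappear when there are many types. The following is the main result. Read $30/\infty$ as $0$.

**Proposition 3.** *Let $\mu^*$ have $K\le\infty$ valuations, and let $z$ be a path whose depth exceeds $30/K$ at every $k\in I$. Then $z$ is rationalizable if and only if it is profit-monotone.*

*In particular, with infinitely many valuations, a path in the interior of the surplus triangle is rationalizable if and only if it is profit-monotone.*

The proof finds a continuous function $g_1$ with $\int g_1\,d\mu^*=0$, and for each $k$ a finite segmentation with outcome $z(k)$, such that the index
$$R(x)=\Pi(x)-\int g_1\,dx$$
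equals $\pi(k)$ in every segment. The linear term averages to zero, so the monopolist acts as if each segment earned $R$. Under a cost $\varphi(R)$ she wants to equate $\varphi'(R)$ to $1/k$ in each segment, and $\varphi$ can be fitted to the profit path. Lemma 3 then selects the intended segments.

**Corollary.** *Let $K=\infty$ and $\varepsilon>0$. Every continuous function $u:I\to(0,G)$ is the consumer surplus generated by some cost function. That cost function can be chosen so that extra profit and spending on information are both below $\varepsilon$ throughout $I$.*

To see this, pair $u$ with a continuous, strictly decreasing profit path just above $\pi^*$. Spending cannot exceed extra profit, since the monopolist may decline to learn.

Consumer surplus can thus swing across almost its whole feasible range, any finite number of times, while the firm's revenue and data spending barely move. Total surplus net of information costs stays within $\varepsilon$ of $\pi^*+u(k)$, so it swings as well.

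**Example.** Let valuations be uniform on $[0,1]$, so that $\pi^*=G=1/4$. One cost function generates, for all $k\in[1,2]$,
$$u(k)=\frac18+\frac{\sin(100k)}9,\qquad \pi(k)=\frac14+\frac1{100k}.$$

## 5 Rationalization

Tekdir (2024) calls a single point rationalizable if some optimal segmentation under some cost function yields it. In this sense no boundary strip is needed.

**Proposition 4.** *For every $K$, every interior point of the surplus triangle is the outcome of an optimal segmentation under some cost function.*

A cost function does not depend on the aggregate market, so the model also links different markets. For example, segments that are optimal in one market remain optimal in every mixture of those segments. The next result shows that, on compact families of densities, such links have no welfare implication that survives a small error.

**Proposition 5.** *Let $\Omega=[0,1]$, let $\mathcal F$ be an $L^1$-compact set of densities, and let $z=(u,\pi):\mathcal F\times I\to\mathbb R^2$ be continuous. The following are equivalent.*

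1. *For every $\eta>0$ there is one cost function such that, for all $\mu\in\mathcal F$ and $k\in I$, every optimal segmentation of $\mu$ at level $k$ has an outcome within $\eta$ of $z(\mu,k)$.*
2. *Each $z(\mu,k)$ lies in the surplus triangle of $\mu$, and $\pi(\mu,k)$ is nonincreasing in $k$.*

The family may be infinite-dimensional, such as all densities with a given Lipschitz constant. Points on the boundary of the triangle are allowed.

The family cannot be replaced by the set of all markets. Keep $\Omega=[0,1]$ and normalize $k=1$. Call a probability vector $\lambda\in\mathbb R^3$ *universal* if for every $\eta>0$ there is one cost function such that, in every aggregate market, every optimal segmentation has $(u,\pi-\pi^*,d)$ within $\eta$ of $G\lambda$.

**Proposition 6.** *The universal vectors are exactly $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$. In particular, for $\gamma\in(0,1)$, under the cost function*
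$$c(x)=\max_p\,[S(p,x)-\gamma B(p,x)]+\gamma^2Q(x),$$
*every optimal segmentation of every aggregate market has $u\ge w-\pi^*-2\gamma$.*

If information is otherwise free, this cost can be read as a tax on segmentation. The schedule does not depend on demand. It leads the monopolist to choose, in her own interest, an outcome arbitrarily close to BBM's consumer optimum. Collecting it does require observing her segments.

## 6 Conclusion

With infinitely many valuations and a compact range of cost levels, an interior welfare path is consistent with costly information acquisition exactly when it is profit-monotone. In such markets, a conclusion that dearer data helps or harms consumers over a given range of costs must rest on the specific form of the cost.

Two questions remain open. The finite bound in Proposition 3 has no content for $K\le180$, and I do not know whether its order $1/K$ is the best possible. I have also not characterized the paths that touch the boundary of the triangle, except in the approximate sense of Proposition 5.

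## 7 Appendix

I write $y|_A$ for the restriction of a measure $y$ to a set $A$. The following fact is used several times.

**Continuity fact.** If $\Psi(a,p,x)$ is continuous and is nondecreasing in $a$, then $x\mapsto\max_p\Psi(S(p,x),p,x)$ is continuous on $\mathcal M$.

Indeed, $S$ is jointly upper semicontinuous, so the maximum is attained and is upper semicontinuous in $x$. Replacing $x([p,1])$ by $x((p,1])$ does not change the supremum, since any $p>0$ can be approached from below. The function is therefore also a supremum of lower semicontinuous functions.

### 7.1 Proof of Lemmas

**Proof of Lemma 1.** Put $h=1/N$ and $V=S-\gamma B$. Divide $[0,1]$ into the cells $[0,h),[h,2h),\dots,[1-h,1]$, and discard those of zero mass. Below the support of a piece, $V$ is increasing in the price, and above the support it is zero. For each cell $C$, the maximum of $V(\cdot,\mu^*|_C)$ is therefore attained in the closure $\bar C$. It is positive, as a price at or just below the top of the support shows.

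For every nonempty set $\mathcal S$ of cells, I construct a nonzero measure
$$y^{\mathcal S}=\sum_{C\in\mathcal S}a_C\,\mu^*|_C,\qquad a_C\ge0,$$
that has a $\gamma$-optimal price in $\bar C$ for every $C\in\mathcal S$.

Give the highest cell weight one, and let $v>0$ be the resulting maximum of $V$. Now move downward. If $y$ has been built so far and $C$ is the next cell, then
$$a\mapsto\max_{p\in\bar C}V(p,y+a\mu^*|_C)$$
is continuous, is at most $v$ at $a=0$, and tends to infinity. Choose $a_C$ to make it equal $v$. Prices at or above the right endpoint of $C$ are unaffected, and prices below $C$ do worse than its left endpoint. So the overall maximum remains $v$.

Next, start with the residual $\mu^*$. Let $\mathcal S$ be the set of cells in which the residual has positive mass, and subtract the largest multiple of $y^{\mathcal S}$ that leaves the residual nonnegative. Each step exhausts a cell, so repeating it divides $\mu^*$ into at most $N$ pieces.

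The sets $\mathcal S$ are nested, so one cell, with left endpoint $l$, belongs to all of them. Each piece $y$ has a $\gamma$-optimal price $q\in[l,l+h]$. Since $0\le B\le|y|$,
$$\Pi(y)\le S(q,y)+|\gamma||y|\le S(l,y)+(h+|\gamma|)|y|.$$
Summing over pieces gives
$$\sum_y\Pi(y)\le\pi^*+h+|\gamma|.\tag{1}$$

First charge each piece a $\gamma$-optimal price in the closure of the lowest cell of its set $\mathcal S$. If $l'$ is the left endpoint of that cell, then $\Pi(y)\ge l'|y|$. Consumer surplus in the piece is at least
$$\int\omega\,dy-(l'+h)|y|\ge\int\omega\,dy-\Pi(y)-h|y|.$$
By (1), $u\ge G-2h-|\gamma|$. If the highest cell is used instead, then $u\le h$, and (1) gives $d\ge G-2h-|\gamma|$. ∎

**Proof of Lemma 2.** (a) Lemma 1 with $\gamma=0$ gives two segmentations. Revealing the cell gives a third, with $\pi\ge w-1/N$. Their outcomes are $e$-extreme. It remains to make all pieces sharp, using one extra piece and changing each outcome arbitrarily little.

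Let $p$ be optimal for a piece $y$. Then $p>0$. I claim that $y|_A$ is sharp at $p$ for some interval $A=[p,p+s]$ with $0<s\le1$. If $y((p,1])=0$, then $y|_A$ is an atom at $p$, which is sharp. Otherwise choose $s$ so that $b=y((p+s,1])>0$. Then $y(A)>0$, since otherwise the price $p+s$ would beat $p$. For $q\in A$,
$$S(q,y|_A)=S(q,y)-qb\le S(p,y|_A)-b(q-p).$$
For $q<p$ the revenue is $q\,y(A)$, and for $q>p+s$ it is zero. This proves the claim.

Take pieces $y_j$ with optimal prices $p_j$ and such intervals $A_j=[p_j,p_j+s_j]$. Put $o_j=y_j-y_j|_{A_j}$ and $o=\sum_jo_j$. If $o=0$, all pieces are already sharp. Otherwise let $p_0$ be optimal for $o$, with interval $A_0$. For small $\delta,\delta'>0$, use the pieces
$$y_j'=y_j-\delta o_j-\delta'o_j|_{A_0},\qquad y_0'=\delta o+\delta'o|_{A_0}.$$
They are nonnegative and sum to $\mu^*$.

The sum of a piece that is sharp at $p$ and a piece for which $p$ is optimal is sharp at $p$. Hence $y_0'$ is sharp at $p_0$, and $y_j-\delta o_j=(1-\delta)y_j+\delta y_j|_{A_j}$ is sharp at $p_j$. The measure $\nu=o_j|_{A_0}$ is nonnegative, has mass at most one and vanishes on $A_j$. Checking the cases $q<p_j$, $q\in A_j$ and $q>p_j+s_j$ gives
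$$S(p_j,\nu)-S(q,\nu)\le|q-p_j|/s_j.$$
So $y_j'$ is sharp at $p_j$ when $\delta'$ is small relative to $\delta$. At most a mass $\delta+\delta'$ of consumers faces a new price, so the outcome changes arbitrarily little.

(b) Let $z$ have depth at least $e$, and suppose it is not interior to the convex hull of the outcomes $z^1,z^2,z^3$. Then some nonconstant affine function $f$ satisfies $f(z)\ge f(z^i)$ for all $i$. The coordinates sum to $G>0$. After adding a constant and rescaling, $f$ is therefore a weighted sum of the coordinates with smallest weight $0$ and largest weight $1$. If coordinate $i$ has weight $1$, then $f(z^i)>G-e\ge f(z)$, a contradiction. ∎

**Proof of Lemma 3.** If $X=\mathcal M$, take $c=c_0$. Otherwise consider
$$E=\Big\{(\bar\rho,v):\rho\text{ is a distribution on }X,\ v\ge\int c_0\,d\rho\Big\}.$$
This set is convex. It is closed, being the sum of a compact set and a ray. So it is the epigraph of a proper, lower semicontinuous convex function, which is the supremum of its continuous affine minorants.

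For $x\notin X$, the hypothesis gives $(x,c_0(x))\notin E$. Hence some continuous affine function is strictly below $c_0$ on $X$ and strictly above $c_0$ at $x$. Adding a small multiple of $Q$ gives a continuous, strictly convex function with the same two properties.

Since $\mathcal M$ is a separable metric space, countably many such functions $q_n$ suffice for the open sets $\{q_n>c_0\}$ to cover $\mathcal M\setminus X$. Choose weights $a_n>0$ with $\sum_na_n=1$ and $\sum_na_n\|q_n\|_\infty<\infty$, and set
$$c=\sum_na_n\max\{c_0,q_n\}.$$
This function is continuous and convex. It equals $c_0$ on $X$ and exceeds $c_0$ elsewhere.

Suppose $c$ is affine on a nondegenerate line segment. Then so is every summand. The line segment must avoid each open set $\{q_n>c_0\}$, so it lies in $X$, where $c=c_0$. The uniform distribution on its two endpoints then violates the hypothesis. Hence $c$ is strictly convex. ∎

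### 7.2 Proof of Propositions

**Proof of Proposition 1.** A segmentation is a distribution on the compact set $\{(x,p):S(p,x)=\Pi(x)\}$ under which $x$ has mean $\mu^*$. These distributions form a compact set, on which the objective and the outcome are continuous. Optima therefore exist. By the maximum theorem, the set of optimal outcomes is upper hemicontinuous in $k$, so a rationalizable path is continuous.

Take optimal segmentations at $k<k'$, with profits $\pi,\pi'$ and values $C,C'$ of $\mathbb E[c]$. Optimality gives
$$k(C-C')\le\pi-\pi'\le k'(C-C').$$
Thus $C\ge C'$ and $\pi\ge\pi'$. If $\pi=\pi'$, then $C=C'$, and both segmentations are optimal at both levels. On a rationalizable path they then have the same outcome. ∎

**Proof of Proposition 2.** Identify a market with its share $x$ of high types, and let $\bar x=\omega_1/\omega_2$. The function $\Pi-kc$ is strictly concave on $[0,\bar x]$ and on $[\bar x,1]$. An affine majorant therefore touches it at no more than two points, and two points of contact satisfy $a<\bar x<b$. At most one majorant touches twice, since any such majorant equals the concave envelope near $\bar x$. It follows that the markets that are segmented form a possibly empty interval $(a,b)$, and each of them is split into $a$ and $b$.

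Interior outcomes correspond one-to-one to splits of $\mu^*$ with $0<a<\bar x<b<1$. Indeed, the mass of high types in the low segment must be $\alpha=u/(\omega_2-\omega_1)$, and the mass of low types in the high segment must be $\beta=d/\omega_1$. With these values,
$$\pi-\omega_2\mu_2^*=\omega_1(\mu_1^*-\beta)-u,\qquad \pi-\omega_1=(\omega_2-\omega_1)(\mu_2^*-\alpha)-d.$$
At an interior outcome both expressions are positive. This says that both pieces are well defined and that their prices are strictly optimal. Since
$$\frac a{1-a}=\frac\alpha{\mu_1^*-\beta},\qquad\frac{1-b}b=\frac\beta{\mu_2^*-\alpha},$$
the two ratios in the proposition are strictly increasing functions of $a$ and of $1-b$, respectively. The condition therefore says that $(a,b)$ weakly shrinks as $k$ rises.

*Necessity.* A market that is not worth segmenting at $k$ is not worth segmenting at any $k'>k$. So the interval shrinks. Continuity follows from Proposition 1.

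*Sufficiency.* Index the intervals $(a_t,b_t)$ by $t\in J$, so that they grow continuously with $t$. Let $\ell_t$ be the affine function that agrees with $\Pi$ at $a_t$ and $b_t$. Put
$$L_t=\int_{\min J}^t\ell_s\,ds,\qquad c_0=\max_{t\in J}\,(t\Pi-L_t),\qquad X=\{a_t,b_t:t\in J\}.$$
The derivative of $t\Pi(x)-L_t(x)$ in $t$ is $\Pi(x)-\ell_t(x)$. It is positive for $x\notin[a_t,b_t]$, zero at the endpoints, and negative between them. Hence, for $x\in X$, the maximum is attained at $t$ exactly when $x\in\{a_t,b_t\}$.

Suppose $\rho$ is a distribution on $X$ with $c_0(\bar\rho)=\int c_0\,d\rho$, and let $t$ attain the maximum at $\bar\rho$. Then both inequalities in
$$c_0(\bar\rho)\le\int(t\Pi-L_t)\,d\rho\le\int c_0\,d\rho$$
are equalities. The second confines $\rho$ to $\{a_t,b_t\}$. The first then makes $\rho$ a point mass, because $\Pi$ has a kink between these points.

Lemma 3 gives a cost function with $t\Pi-c\le L_t$, with equality exactly at $a_t$ and $b_t$. The desired split is therefore uniquely optimal. ∎

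**Proof of Proposition 3.** Necessity is Proposition 1. Let the path be profit-monotone, and let $\Gamma$ be its range. The set $\Gamma$ is compact, and each of its points is determined by its profit.

*Step 1: three segmentations with few pieces.* I first choose $N$ so that $2/N$ is below the minimum depth $e$ on $\Gamma$ and $K\ge12N+15$. This is immediate if $K=\infty$. For finite $K$, note that
$$w\le\tfrac12+\tfrac12\mu^*([\tfrac12,1])\le\tfrac12+\pi^*.$$
Thus $90/K<G\le1/2$, and $K>180$. The choice $N=\lfloor(K-15)/12\rfloor$ gives $2/N\le24/(K-26)<30/K<e$.

Put $n=3N+3$, so that $K\ge4n+3$. Lemma 2 gives three segmentations with $e$-extreme outcomes and at most $n$ sharp pieces in total. Let $P$ be the set of their prices, so $|P|\le n$.

Choose $3n+3$ points of the support of $\mu^*$ outside $P$. Surround them by disjoint closed neighborhoods $U_1,\dots,U_{3n+3}$ that avoid $P$, and let $U$ be their union. There is a constant $C$ such that every signed measure $\sigma$ on $U$, with total variation $\|\sigma\|$, satisfies
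$$|S(q,\sigma)-S(p,\sigma)|\le C\|\sigma\|\,|q-p|\quad\text{for all }p\in P,\ q\in[0,1].\tag{2}$$
Indeed, $\sigma([q,1])=\sigma([p,1])$ when $|q-p|$ is less than the distance from $U$ to $P$. For other $q$, the left side is at most $2\|\sigma\|$. So small perturbations on $U$ preserve sharpness.

For a small $\delta>0$, replace each piece $y$ by $y+\delta(|y|\,\mu^*|_U-y|_U)$. The pieces of each segmentation still sum to $\mu^*$, they remain sharp, and the outcomes remain $e$-extreme. Each piece now dominates a positive multiple of $\mu^*|_U$. Let $W$ be the linear span of these pieces. Then $\dim W\le n$ and $\mu^*\in W$.

By Lemma 2(b), each $z=(u,\pi)\in\Gamma$ is a unique convex combination of the three outcomes. The weights are continuous in $z$ and bounded away from zero on $\Gamma$. Mix the three segmentations with these weights, and merge pieces with the same price. This gives pieces $y_p(z)\in W$, for $p\in P$, that are continuous in $z$ and satisfy
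$$\sum_py_p=\mu^*,\qquad\sum_pS(p,y_p)=\pi,\qquad\sum_pB(p,y_p)=u.\tag{3}$$
Each $y_p(z)$ is sharp at $p$ and dominates a positive multiple of $\mu^*|_U$, with constants independent of $z$.

*Step 2: transfers between segments.* The measures $\mu^*|_{U_i}$ span a space of dimension $3n+3$. On this space impose the conditions
$$\sigma(\Omega)=0,\qquad S(p,\sigma)=B(p,\sigma)=0\quad\text{for all }p\in P.\tag{4}$$
There are at most $2n+1$ conditions, so the solutions form a space of dimension at least $n+2$. It contains two measures $\sigma_1,\sigma_2$ that are linearly independent modulo $W$. Define
$$\hat y_p(z)=y_p+\big(S(p,y_p)-\pi|y_p|\big)\sigma_1+\big(B(p,y_p)-u|y_p|\big)\sigma_2.$$
The coefficients lie in $[-1,1]$, and $\sigma_1,\sigma_2$ have bounded densities with respect to $\mu^*|_U$. By (2), I can scale $\sigma_1,\sigma_2$ down so that every $\hat y_p(z)$ is nonnegative and sharp at $p$.

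By (3), $\sum_p\hat y_p=\mu^*$. By (4), the mass, profit and consumer surplus of each piece are unchanged. So the markets $x_p(z)=\hat y_p(z)/|y_p(z)|$ are the segments of a segmentation of $\mu^*$. The unique optimal price in $x_p(z)$ is $p$.

Continuous functions separate signed measures, so they induce every linear functional on a finite-dimensional space of measures. Choose continuous $g_1,g_2$ that integrate to zero against every element of $W$, with $\int g_i\,d\sigma_j$ equal to one if $i=j$ and zero otherwise. Then every $x=x_p(z)$ satisfies
$$R(x):=\Pi(x)-\int g_1\,dx=\pi,\qquad B(p,x)-\int g_2\,dx=u.\tag{5}$$
The function $R$ is convex and continuous on $\mathcal M$.

*Step 3: the cost function.* Extend $t\mapsto\pi(1/t)$ from $J$ to a continuous, nondecreasing map $\tilde\pi$ of $(0,\infty)$ onto $\mathbb R$. Put
$$\theta(a)=\min\{t:\tilde\pi(t)=a\},\qquad\varphi(a)=\int_0^a\theta(s)\,ds.$$
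The function $\theta$ is positive and strictly increasing, so $\varphi$ is strictly increasing and strictly convex. Moreover, $\theta(a)<t$ for $a<\tilde\pi(t)$, and $\theta(a)>t$ for $a>\tilde\pi(t)$. Hence $ta-\varphi(a)$ has the unique maximizer $a=\tilde\pi(t)$.

Let $c_0=\varphi\circ R$, which is convex and continuous. Let $X=\{x_p(z):p\in P,\ z\in\Gamma\}$, which is compact. For a distribution $\rho$ on $X$,
$$\varphi(R(\bar\rho))\le\varphi\Big(\int R\,d\rho\Big)\le\int\varphi(R)\,d\rho.$$
Suppose both inequalities are equalities. By the second, $R$ is $\rho$-almost surely constant. Since profit determines the point of $\Gamma$, (5) confines $\rho$ to $\{x_p(z):p\in P\}$ for a single $z$. By the first, $\Pi(\bar\rho)=\int\Pi\,d\rho$. An optimal price for $\bar\rho$ is then optimal in every market in the support of $\rho$. These markets have distinct, unique optimal prices, so $\rho$ is a point mass.

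Lemma 3 now gives a cost function $c\ge c_0$, with equality exactly on $X$.

*Step 4: optimality.* Fix $k\in I$ and $t=1/k$. Since $\int g_1\,d\mu^*=0$, every segmentation satisfies
$$\mathbb E[t\Pi-c]=\mathbb E[tR-c]\le\mathbb E[tR-\varphi(R)]\le t\pi(k)-\varphi(\pi(k)).$$
Equality holds exactly when almost every segment lies in $X$ and has $R=\pi(k)$. This means that almost every segment is one of the markets $x_p(z(k))$.

Step 2 provides such a segmentation, so every optimal segmentation is of this kind. Its prices are uniquely determined. Averaging (5) over its segments, and using $\int g_1\,d\mu^*=\int g_2\,d\mu^*=0$, shows that its outcome is $z(k)$. ∎

**Proof of Proposition 4.** Apply Lemma 2 with $e$ equal to the depth of the point and with $N$ large. Mix the three segmentations to reach the point, and merge pieces with the same price. The resulting finite set $X$ of segments has distinct, unique optimal prices. As in Step 3 above, $\Pi(\bar\rho)=\int\Pi\,d\rho$ forces a distribution $\rho$ on $X$ to be a point mass. Lemma 3 with $c_0=\Pi$ gives a cost function with $\Pi-c\le0$ and equality on $X$. The segmentation is therefore optimal at $k=1$. ∎

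**Proof of Proposition 5.** Statement 1 implies statement 2 by Proposition 1, on letting $\eta\to0$.

Assume statement 2 and fix $\eta>0$. Distances between outcomes are in the maximum norm. The function $G$ is continuous and positive on $\mathcal F$. Moving each $z(\mu,k)$ a small fixed fraction of the way toward the centroid of its triangle preserves statement 2. So I may assume that depths exceed $2e$ for some $e>0$.

*Step 1: a smooth target.* Let $m(x)\in[0,1]^r$ be the vector of the first $r$ moments of $x$. For any $\gamma>0$ there are $r$ and $s>0$ such that, on $\mathcal F$,
$$|m(\mu)-m(\mu')|\le s\quad\Longrightarrow\quad|z(\mu,k)-z(\mu',k)|\le\gamma\ \text{ for all }k\in I.$$
Otherwise compactness would give two different markets with the same moments.

Cover $m(\mathcal F)$ by finitely many open $s$-balls with centers $m(\mu_i)$, where $\mu_i\in\mathcal F$. Take smooth functions $\psi_i\ge0$, supported in these balls, that sum to one on $m(\mathcal F)$. Take smooth bounded functions $u_i,\pi_i$ on $(0,\infty)$, with $\pi_i$ nondecreasing, such that $(u_i(t),\pi_i(t))$ is within $\gamma$ of $z(\mu_i,1/t)$ on $J$. Define
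$$\hat u(t,m)=\sum_i\psi_i(m)u_i(t),\qquad\hat\pi(t,m)=\sum_i\psi_i(m)\pi_i(t)+\gamma\ln t.$$
For small $\gamma$, the point $\hat z=(\hat u,\hat\pi)(t,m(\mu))$ is within $\eta$ of $z(\mu,1/t)$ and has depth at least $e$, for all $(\mu,t)\in\mathcal F\times J$.

For each $m\in\mathbb R^r$, the function $\hat\pi(\cdot,m)$ maps $(0,\infty)$ onto $\mathbb R$ with positive derivative. Its inverse $\theta(a,m)$ is smooth, with $\theta>0$ and $\partial_a\theta>0$. Put $f(a,m)=\hat u(\theta(a,m),m)$. Then
$$\theta(\hat\pi,m)=t,\qquad f(\hat\pi,m)=\hat u.$$

*Step 2: robust segmentations.* I claim that there are $\kappa,\delta\in(0,1)$ and an $L^1$-compact set $\mathcal X$ of densities with the following property. For each $(\mu,t)\in\mathcal F\times J$, some finite segmentation of $\mu$ has outcome exactly $\hat z$, and its segments $x_j$ and prices $p_j$ satisfy $x_j\in\mathcal X$, $x_j\ge\kappa\mu$ and
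$$S(q,x_j)\ge S(p_j,x_j)-\delta\quad\Longrightarrow\quad|q-p_j|\le\eta.\tag{6}$$

Fix $\mu^\circ\in\mathcal F$ and take three sharp segmentations of it with $e$-extreme outcomes. Write the pieces of each as $\alpha_j\mu^\circ$, for $j=1,\dots,N'$, where the functions $\alpha_j\ge0$ sum to one. For $\mu$ near $\mu^\circ$, use the pieces $((1-N'\kappa)\alpha_j+\kappa)\mu$, with any optimal prices.

Both $S(q,\cdot)$ and $B(q,\cdot)$ are $1$-Lipschitz in $L^1$. Suppose $\kappa$, $\delta$ and $\|\mu-\mu^\circ\|_1$ are small. By sharpness, every price that earns within $\delta$ of the optimum in a new segment is then as close as desired to the original price. So (6) holds, and the three outcomes remain $e$-extreme for $\mu$. By Lemma 2(b), a mixture of the three segmentations has outcome $\hat z$.

Finitely many closed neighborhoods of this kind cover $\mathcal F$. On each of them the segments depend continuously on $\mu$, so all segments lie in one compact set. Taking the smallest $\kappa$ and $\delta$ proves the claim.

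*Step 3: the cost function.* Put $M=4(r+2)/\kappa$, and work on the cube $[-M-1,M+1]^{r+2}$ with coordinates $(a,b,m)$. Choose constants such that $\theta\ge\theta_0>0$, $\partial_a\theta\ge\theta_1>0$ and $|\partial_af|\le L$ on the cube, with $L\ge1$. Define
$$\varphi(a,m)=\int_0^a\theta(a',m)\,da'+\Lambda\sum_im_i^2,\qquad\Phi(a,b,m)=\varphi(a,m)+\varepsilon\big(b-f(a,m)\big)^2.$$
For large $\Lambda$, the Hessian of $\varphi$ in $(a,m)$ is positive definite on the cube. The Hessian of $(b-f)^2$ is a positive semidefinite matrix plus a bounded matrix that involves only the $(a,m)$ directions. So I can choose $\varepsilon>0$ small enough that $\Phi$ is convex on the cube and
$$\partial_a\Phi\ge\theta_0/2,\qquad\varepsilon\le\delta\theta_0/2,\qquad\varepsilon L^2\le\theta_1/2.\tag{7}$$

Let $Z(p,x)=(S(p,x),B(p,x),m(x))$. Let $g_n(x)\in\mathbb R^{r+2}$ have coordinates $g_{n,i}(x)=\int\cos(in\omega)\,dx$, for $i=1,\dots,r+2$. Set
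$$c_n(x)=\max_p\Phi\big(Z(p,x)-Mg_n(x)\big)+Q(x)/n.$$
This function is strictly convex, and it is continuous by the continuity fact.

Below, $o(1)$ denotes a term that vanishes as $n\to\infty$, uniformly in the market, the cost level, the segment and the price. Uniformity holds because the Riemann–Lebesgue lemma is uniform on compact subsets of $L^1$.

*Step 4: a lower bound on the monopolist's value.* Fix $(\mu,t)$, write $m=m(\mu)$, and take the segmentation from Step 2. The vectors $\Delta_j=Z(p_j,x_j)-(\hat\pi,\hat u,m)$ have entries in $[-1,1]$ and average to zero. Define the densities
$$x_j'(\omega)=x_j(\omega)+\frac2M\sum_{i=1}^{r+2}\Delta_{ji}\big(\cos(in\omega)-g_{n,i}(\mu)\big)\mu(\omega).$$
The added term has mass zero, is at most $\kappa\mu$ in absolute value, and averages to zero over $j$. So the $x_j'$, with the original weights, also segment $\mu$.

The integral $\int\cos(in\omega)\cos(i'n\omega)\,d\mu$ tends to $1/2$ if $i=i'$, and to $0$ otherwise. Therefore
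$$Mg_n(x_j')=\Delta_j+o(1),\qquad Z(q,x_j')=Z(q,x_j)+o(1).$$
It follows that
$$Z(q,x_j')-Mg_n(x_j')=(\hat\pi-a_q,\ \hat u+b_q,\ m)+o(1),$$
where $a_q=S(p_j,x_j)-S(q,x_j)\in[0,1]$ and $b_q=B(q,x_j)-B(p_j,x_j)$. Note that $|b_q|\le|q-p_j|\le1$. By (7),
$$\Phi(\hat\pi-a_q,\hat u+b_q,m)\le\varphi(\hat\pi,m)+\varepsilon b_q^2-a_q\theta_0/2.$$
If $a_q\le\delta$, then $|b_q|\le\eta$ by (6). If $a_q>\delta$, then $\varepsilon b_q^2\le a_q\theta_0/2$ by (7). In either case the right side is at most $\varphi(\hat\pi,m)+\varepsilon\eta^2$.

The new segmentation earns at least $\hat\pi-o(1)$. Hence
$$\max_\tau\mathbb E[t\Pi-c_n]\ge t\hat\pi-\varphi(\hat\pi,m)-\varepsilon\eta^2-o(1).\tag{8}$$

*Step 5: optimal outcomes.* Let an optimal segmentation have outcome $(u',\pi')$. Bound the maximum in $c_n$ from below by its value at the price actually charged, and apply Jensen's inequality. Since $g_n(\mu)=o(1)$, this gives
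$$\mathbb E[c_n]\ge\Phi(\pi',u',m)-o(1).$$
Together with (8),
$$\big[\varphi(\pi',m)-\varphi(\hat\pi,m)-t(\pi'-\hat\pi)\big]+\varepsilon\big(u'-f(\pi',m)\big)^2\le\varepsilon\eta^2+o(1).$$
Since $\partial_a\varphi(\hat\pi,m)=t$, the bracket is at least $\theta_1(\pi'-\hat\pi)^2/2$. By (7), for large $n$,
$$L^2(\pi'-\hat\pi)^2+\big(u'-f(\pi',m)\big)^2\le4\eta^2.$$
Thus $|\pi'-\hat\pi|\le2\eta/L$ and $|u'-\hat u|\le4\eta$. The outcome is within $5\eta$ of $z(\mu,1/t)$, and $\eta$ was arbitrary. ∎

**Proof of Proposition 6.** The functions used below are cost functions by the continuity fact.

*The vector $(1,0,0)$.* Use the cost function in the statement. At the price $p$ that the monopolist charges in a segment $x$, we have $\Pi(x)-c(x)\le\gamma B(p,x)$. So the value $\mathbb E[\Pi-c]$ of any segmentation is at most $\gamma u$.

If $q$ is $\gamma$-optimal for $x$, then $\Pi(x)-c(x)\ge\gamma B(q,x)-\gamma^2$. By Lemma 1, with $N\to\infty$, the optimal value is at least $\gamma(G-\gamma)-\gamma^2$. Hence $u\ge G-2\gamma$ at every optimum.

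*The vector $(0,0,1)$.* Use
$$c(x)=\frac1{1-\gamma}\max_p\,[S(p,x)+\gamma B(p,x)]+\gamma^2Q(x).$$
At the price charged, $\Pi-c\le-\frac\gamma{1-\gamma}(S+B)$. At a $(-\gamma)$-optimal price, $\Pi-c\ge-\frac\gamma{1-\gamma}(S+B)-\gamma^2$. The expectation of $S+B$ is $w-d$. So Lemma 1 gives $d\ge G-2\gamma$ at every optimum.

*The vector $(0,1,0)$.* Use $c=\gamma Q$. Comparison with full information gives $\pi\ge w-\gamma$.

*No other vector is universal.* Consider the markets supported on $\{1/2,1\}$, indexed by the share $x$ of the high type. If such a market is not segmented, its coordinates are $G\cdot(1,0,0)$ for $0<x<1/2$ and $G\cdot(0,0,1)$ for $1/2<x<1$. In both cases $G>0$.

Let $\lambda$ be universal and different from these two vectors, and fix $s\in(0,1/2)$. For small $\eta$, the corresponding cost function must lead the monopolist to segment both $x=s$ and $x=1-s$. By the first paragraph of the proof of Proposition 2, she then splits $x=1/2$ into segments $a<s$ and $b>1-s$.

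In the market $x=1/2$ we have $G=1/4$, and this split gives $u+d\le s/2$. Hence $(\lambda_1+\lambda_3)/4\le s/2+2\eta$. Letting $\eta$ and then $s$ tend to zero gives $\lambda=(0,1,0)$. ∎
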